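# Near-Optimal Global Computation of Free-Support Wasserstein Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein median minimizes a weighted sum of unsquared 2-Wasserstein distances. The objective is nonconvex, and existing Weiszfeld-type solvers guarantee only descent and stationarity. We determine the cost of solving the problem globally, up to logarithmic factors in the exponent. For discrete inputs of bit length $L$ in any dimension, a randomized algorithm finds a $(1+\varepsilon)$-approximate median, over all weights and locations, in time $L^{O(\varepsilon^{-1}\log^6(1/\varepsilon))}$. Under the Gap Exponential Time Hypothesis, no algorithm achieves time $f(\varepsilon)L^{o(1/\varepsilon)}$, even in $\mathbb R^3$. Under the ordinary Exponential Time Hypothesis, the same exponent is necessary up to logarithmic factors. In the plane the problem is strongly NP-hard. Medians are thus harder than barycenters, which can be computed exactly in polynomial time in every fixed dimension.

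**Keywords:** Optimal transport, Wasserstein median, Weiszfeld algorithm, Approximation scheme, Computational complexity

## 1 Introduction

The computational complexity of the Wasserstein barycenter (Agueh and Carlier, 2011) is largely understood. For discrete inputs, it can be computed exactly in polynomial time in fixed dimension, and it is NP-hard when the dimension varies (Altschuler and Boix-Adserà, 2021, 2022). In any dimension, it can be approximated within a factor $1+\varepsilon$ in time $L^{O(1/\varepsilon)}$, where $L$ is the input length (Wang and Xie, 2025). Both algorithms use the fact that the barycenter problem is a linear program.

Its robust counterpart, the Wasserstein median (You et al., 2025), minimizes
$$
\mathcal M(\mu)=\sum_{n=1}^N\pi_nW_2(\mu,\mu_n).
$$
On the line this is a convex problem in the quantile function. The analogous $W_1$ problem is convex in every dimension (Carlier et al., 2024). For $W_2$ and $d\ge2$, convexity is lost.

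You et al. (2026) give a fast majorization–minimization (MM) solver for medians with fixed atom weights. They prove descent and stationarity results, and they name the fixed weights and the lack of global optimality as limitations. The MM scheme of Bonnet-Weill et al. (2026) also targets critical points. To our knowledge, the best polynomial-time global guarantee has been the factor 2 of the medoid, that is, of the best input measure. One can instead guess all the Weiszfeld weights and solve a barycenter problem, but this takes time exponential in $N$.

We give an approximation scheme with running time $L^{O(\varepsilon^{-1}\log^6(1/\varepsilon))}$ in every dimension (Theorem 6). We also show that exact computation is NP-hard in $\mathbb R^2$ (Theorem 7), and that the exponent $1/\varepsilon$ is necessary in $\mathbb R^3$ under standard hypotheses (Theorem 9). The lower bounds place no restriction on the support of the median. In this they differ from the planar hardness of sparse barycenters (Borgwardt and Patterson, 2021).

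The exponent comes from the Weiszfeld surrogate. Its error is quadratic in the error of the distances, so distances are needed only to accuracy $\sqrt\varepsilon$. Our solver maintains a convex set of candidates and examines the one that minimizes a relative entropy. Correcting one distance by $\sqrt\varepsilon$ raises this minimum by almost $\varepsilon$, while its total range is about $\log L$. Roughly $\varepsilon^{-1}\log L$ correct guesses therefore suffice, however large $N$ is.

Several ingredients have earlier sources. Sampling an input and imposing a distance constraint is a device from clustering (Bădoiu et al., 2002; Abbasi et al., 2023). Averages of a few atoms come from Maurey's sampling argument, which Wang and Xie (2025) also use. Multiscale entropies appear in Bubeck et al. (2018), and hierarchical transport bounds are standard (see Weed and Bach, 2019). Our three-dimensional reduction uses chains of atoms as in Andoni et al. (2018). The main new steps are a Hellinger estimate for transport costs, its combination with Weiszfeld cuts, and reductions that control every possible median.

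Section 2 fixes notation. Section 3 sets up the multiscale formulation, Section 4 states the solver, and Section 5 analyzes it. Section 6 gives the lower bounds, and Section 7 discusses what remains open. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 The 2-Wasserstein distance

For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, the quantity $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|X-Y\|^2$ over $X\sim\mu$ and $Y\sim\nu$. For discrete measures it is the value of a linear program. We use three standard facts (Villani, 2009):

- $W_2^2(\cdot,\nu)$ is convex under mixtures.
- Couplings with a common marginal can be glued on one probability space.
- If $u(x)-v(y)\le\|x-y\|^2$ on sets carrying $\mu$ and $\nu$, then $W_2^2(\mu,\nu)\ge\int u\,d\mu-\int v\,d\nu$.

### 2.2 The discrete median problem

An instance consists of finitely supported measures $\mu_1,\dots,\mu_N$ and positive weights $\pi_n$ summing to one. All data are rational. Let $L$ be the bit length, $P$ the total number of atoms, and $\mathcal X$ the set of their locations.

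Write $\mathrm{OPT}=\min_{\mu\in\mathcal P_2(\mathbb R^d)}\mathcal M(\mu)$. The minimum exists, because projection onto the compact set $\operatorname{conv}\mathcal X$ increases no distance to an input. Let $M_0=\min_n\mathcal M(\mu_n)$ be the medoid value. For any median $\bar\mu$, the triangle inequality gives
$$
M_0\le \mathrm{OPT}+\min_nW_2(\bar\mu,\mu_n)\le2\,\mathrm{OPT}. \tag{1}
$$
We assume $M_0>0$, since otherwise all inputs coincide.

### 2.3 Complexity hypotheses

Both hypotheses below are understood for randomized algorithms. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{cm})$. Gap-ETH asserts this even under the promise that either the formula is satisfiable or every assignment violates a fixed positive fraction of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

Theorem 9(ii) uses the following result of Bafna et al. (2025). Consider systems of $m$ binary constraints over an alphabet $\Sigma$. Under ETH, there is a constant $C$ such that no algorithm running in time $f(m)|\Sigma|^{m/\log^Cm}$ distinguishes satisfiable systems from those in which every assignment violates at least half of the constraints. Their proof is a reduction from 3-SAT, so it also applies to randomized algorithms.

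## 3 Multiscale free-support formulation

Throughout Sections 3–5, $\varepsilon=1/k$ and $k=4^J$ for an integer $J\ge1$. Powers of two may have negative exponents.

### 3.1 The candidate class

A triple $(b,R,\rho)$ is *admissible* if $b\in\{1,\dots,N\}$ and $R,\rho$ are powers of two with
$$
\varepsilon M_0/2\le R\le2M_0,\qquad \delta:=\sqrt\varepsilon R\le\rho\le R.
$$
There are $O(NJ^2)$ such triples. The index $b$ is a guess for the input nearest to a median, and $\rho$ is a guess for its distance. The scale $R$ is a guess for the root-mean-square distance under the Weiszfeld weights. Put $m_0=R^2/\rho^2$, a power of two in $[1,k]$.

Let $\Omega=\operatorname{supp}\mu_b\times\mathcal X^k$. For $\omega=(y,x_1,\dots,x_k)$, write $z_m=(x_1+\dots+x_m)/m$. Let $a(\omega)$ be the least power of two that is at least
$$
2\rho^2+\|z_k-y\|^2+\sum_m\frac m{m_0}\|z_k-z_m\|^2, \tag{2}
$$
where $m$ runs over the powers of two in $[m_0,k)$.

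An *allocation* is a probability measure $\gamma$ on $\Omega$ under which $y$ has law $\mu_b$. Let $\nu_\gamma$ be the law of $z_k$, and put $r_n(\gamma)=W_2(\nu_\gamma,\mu_n)$. The candidate class is the polytope
$$
\mathcal G=\Big\{\text{allocations }\gamma:\ \sum_\omega a(\omega)\gamma(\omega)\le B\Big\},\qquad B=18J\rho^2 .
$$
Unless the medoid is already accurate, one of these classes contains a good candidate.

**Proposition 1 (A near-optimal allocation).** *Suppose $M_0>(1+\varepsilon)\mathrm{OPT}$. Let $\bar\mu$ be a median and $\bar r_n=W_2(\bar\mu,\mu_n)$. Then every $\bar r_n$ is positive, and there are an admissible triple and $\gamma^\star\in\mathcal G$ such that*
$$
\mathcal M(\nu_{\gamma^\star})\le(1+\varepsilon)\mathrm{OPT},\qquad \rho\le2\,\mathrm{OPT},\qquad \delta^2\sum_n\frac{\pi_n}{\bar r_n}\le4\varepsilon\,\mathrm{OPT},
$$
*and $\max(\rho,\bar r_n)\le r_n(\gamma^\star)+\delta$ for all $n$.*

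### 3.2 Cells, distances, and entropy

The *levels* are the powers of two $t\in[\delta^2,\max_\omega a(\omega)]$. Let $\Theta$ be their number. At level $t$, partition $\Omega$ into a family $\mathcal C_t$ of cells:

- Elements with $a(\omega)\le t$ are grouped by $y$. These are the *inner* cells.
- Elements with $a=a(\omega)>t$ are grouped by $(y,a,x_1,\dots,x_m)$, where $m=\min(k,m_0a/t)$. These are the *outer* cells.

The partitions become finer as $t$ decreases. The top level has one cell for each $y$, and the bottom level consists of singletons. For a signed measure $\sigma$ on $\Omega$ and allocations $\gamma,\gamma'$, define a tree norm and a multiscale Hellinger metric by
$$
\|\sigma\|_T=\sum_tt\sum_{A\in\mathcal C_t}|\sigma(A)|,\qquad
H(\gamma,\gamma')^2=\sum_tt\sum_{A\in\mathcal C_t}\Big(\sqrt{\gamma(A)}-\sqrt{\gamma'(A)}\Big)^2 .
$$

**Lemma 2 (Multiscale estimates).**

*(i) Any two allocations satisfy $W_2^2(\nu_\gamma,\nu_{\gamma'})\le4\|\gamma-\gamma'\|_T$.*

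*(ii) If a signed measure $\sigma$ has $y$-marginal $\mu_b$, then some allocation $\gamma$ satisfies*
$$
\|\gamma-\sigma\|_T\le2\sum_tt\sum_{A\in\mathcal C_t}(\sigma(A))_- .
$$

*(iii) If $\gamma,\gamma'\in\mathcal G$, then $\|\gamma-\gamma'\|_T\le4\sqrt B\,H(\gamma,\gamma')$.*

Set $p_t(A)=\mu_b(\{y\})$ for an inner cell and $p_t(A)=B/(a\Theta P^{m+1})$ for an outer cell. The solver uses the convex function
$$
\Phi(\gamma)=\sum_tt\sum_{A\in\mathcal C_t}\Big[\gamma(A)\log\frac{\gamma(A)}{p_t(A)}-\gamma(A)+p_t(A)\Big].
$$

## 4 Wasserstein–Weiszfeld cutting solver

Fix an iterate $\gamma\in\mathcal G$. Let $s_n$ be the least integer multiple of $\delta$ that is at least $\max(r_n(\gamma),\rho)$, and put $\xi=\varepsilon\rho$. By Lemma 2(i), every $\gamma'\in\mathcal G$ satisfies
$$
\frac{r_n(\gamma')^2-r_n(\gamma)^2}{2s_n}\ge-2\|\gamma'-\gamma\|_T^{1/2}\ge-\xi-\frac{\|\gamma'-\gamma\|_T}{\xi}.
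$$
The left side is convex in $\gamma'$. The minimax theorem therefore gives a linear functional $g_n$, with $|g_n(\sigma)|\le\|\sigma\|_T$, such that
$$
\ell_n(\gamma'):=\frac{g_n(\gamma'-\gamma)}\xi-\xi\ \le\ \frac{r_n(\gamma')^2-r_n(\gamma)^2}{2s_n}\qquad\text{for all }\gamma'\in\mathcal G. \tag{3}
$$
It is read off a dual solution of the linear program $\min_{\gamma'\in\mathcal G}\{r_n(\gamma')^2/(2s_n)+\|\gamma'-\gamma\|_T/\xi\}$.

The solver uses three kinds of convex constraints on $\gamma'$, called *cuts*:
$$
\begin{aligned}
(\mathrm W)&\qquad \textstyle\sum_n\pi_n\ell_n(\gamma')\le-2\xi,\\
(\mathrm N_n)&\qquad r_n(\gamma')^2\le r_n(\gamma)^2-\delta s_n,\\
(\mathrm F_n)&\qquad \ell_n(\gamma')\ge\delta .
\end{aligned}
$$
Cut $(\mathrm W)$ demands a decrease of the linearized Weiszfeld surrogate, whose weights are $\pi_n/s_n$. The *individual* cuts $(\mathrm N_n)$ and $(\mathrm F_n)$ demand a candidate nearer to, or farther from, one input. Put
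$$
h_1=10^{-4}\,\delta J^{-3/2},\qquad h_2=\xi^2/(4\sqrt B).
$$

> **Algorithm 1** One run of the cutting solver
>
> **Require:** an instance, $\varepsilon$, and an admissible triple.
> **Ensure:** a list of candidate medians.
>
> 1. Set $K=\mathcal G$. Repeat steps 2–4 while $K$ is nonempty.
> 2. Let $\gamma_K$ minimize $\Phi$ on $K$. Compute $\gamma\in\mathcal G$ with $H(\gamma,\gamma_K)\le\frac12\min(h_1,h_2)$, and record $\nu_\gamma$.
> 3. Compute $r_n(\gamma)^2$, $s_n$ and $\ell_n$ for all $n$.
> 4. With probability $1-\varepsilon^4$, intersect $K$ with $(\mathrm W)$. Otherwise draw $n$ from $\pi$, and intersect $K$ with $(\mathrm N_n)$ or $(\mathrm F_n)$ according to a fair coin.

## 5 Global analysis

### 5.1 Progress of a cut

The entropy has logarithmic range and grows quadratically in $H$.

**Lemma 3 (Range and growth).** *On $\mathcal G$ we have $0\le\Phi\le O(J^2R^2\log L)$. If $\gamma_K$ minimizes $\Phi$ on a convex set $K\subset\mathcal G$, then*
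$$
\Phi(\gamma')\ge\Phi(\gamma_K)+\tfrac14H(\gamma',\gamma_K)^2\qquad\text{for all }\gamma'\in K.
$$

Lemma 2 shows only that $r_n$ is Hölder continuous of order $1/2$ in $H$. Convexity of $r_n^2$ improves this to an almost Lipschitz estimate, which is what yields the exponent $1/\varepsilon$.

**Proposition 4 (Hellinger estimate).** *If $\gamma,\gamma'\in\mathcal G$ and $H(\gamma,\gamma')\le h_1$, then for every $n$,*
$$
r_n(\gamma')^2-r_n(\gamma)^2<\delta\max(r_n(\gamma),\rho).
$$

### 5.2 Approximation guarantee

At an iterate that is not near-optimal, the solver has a reasonable chance of choosing a cut that retains $\gamma^\star$.

**Proposition 5 (Existence of valid cuts).** *Take the triple and $\gamma^\star$ from Proposition 1. Let $\gamma\in\mathcal G$ satisfy $\mathcal M(\nu_\gamma)>(1+200\varepsilon)\mathrm{OPT}$, and form the cuts at $\gamma$. Then either $\gamma^\star$ satisfies $(\mathrm W)$, or the indices $n$ for which it satisfies $(\mathrm N_n)$ or $(\mathrm F_n)$ have $\pi$-mass at least $\varepsilon/J$.*

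Repeating Algorithm 1 and keeping the best candidate gives the main result.

**Theorem 6 (Approximation scheme).** *There is a randomized algorithm that, given a discrete instance in any dimension and any $\varepsilon\in(0,1/4]$, runs in time*
$$
L^{O(\varepsilon^{-1}\log^6(1/\varepsilon))}
$$
*and returns a rational measure $\nu$ with at most $2P$ atoms. With probability at least $1-2^{-L}$,*
$$
\mathcal M(\nu)\le(1+\varepsilon)\min_{\mu\in\mathcal P_2(\mathbb R^d)}\mathcal M(\mu).
$$
*The implied constant is absolute.*

## 6 Lower bounds

Call an instance *uniform* if the $\pi_n$ are equal and the inputs are uniform measures on multisets of a common size $\Lambda$. A lower bound in one dimension extends to all higher dimensions, since projection onto a subspace containing the inputs does not increase $\mathcal M$.

### 6.1 The plane

**Theorem 7 (Planar hardness).** *For uniform instances in $\mathbb R^2$ with integer coordinates of magnitude $O(\Lambda)$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1+c\Lambda^{-8}$, where $c>0$ is absolute. In particular, there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

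Planar barycenters are computable in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time outer loop around an exact barycenter solver finds medians to this accuracy.

### 6.2 Three dimensions

In $\mathbb R^3$, medians reproduce a general selection problem to arbitrary precision. Put $\theta=(17/16)^2-1=33/256$.

**Proposition 8 (Selection by medians).** *Given bits $\beta_{ngj}$ for $n\le N$, $g\le G$, $j\le Q$, define*
$$
F^\star=\min_{j_1,\dots,j_G}\ \frac1N\sum_{n=1}^N\Big(G+\theta\sum_{g=1}^G\beta_{ngj_g}\Big)^{1/2}.
$$
*For $\zeta\in(0,1)$, one can construct in time polynomial in $N,G,Q,1/\zeta$ a uniform instance in $\mathbb R^3$ with $|\sqrt\Lambda\,\mathrm{OPT}-F^\star|\le\zeta$.*

**Theorem 9 (Optimality of the exponent).** *Consider approximating $\mathrm{OPT}$ within a factor $1+\varepsilon$ on uniform instances in $\mathbb R^3$. Let $f$ be any computable function.*

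*(i) Under Gap-ETH, this is impossible in time $f(\varepsilon)L^{o(1/\varepsilon)}$.*

*(ii) Under ETH, it is impossible in time $f(\varepsilon)L^{1/(\varepsilon\log^{C'}(1/\varepsilon))}$, for an absolute constant $C'$.*

In both constructions, the upper bound on $\mathrm{OPT}$ comes from a uniform measure on $\Lambda$ points. Theorems 7 and 9 therefore also hold for the fixed-weight objective of You et al. (2026) with $\Lambda$ equally weighted atoms.

## 7 Discussion

Under ETH, the best running time for a $(1+\varepsilon)$-approximate Wasserstein median is $L^{\varepsilon^{-1\pm o(1)}}$. This holds in each dimension $d\ge3$, and also when $d$ is part of the input. Up to logarithmic factors in the exponent, the algorithm matches the barycenter scheme of Wang and Xie (2025). Unlike barycenters, however, medians do not become easier when the dimension is fixed at three.

Algorithm 1 is a worst-case result with large constants, and it is not a practical replacement for MM solvers. Its output has free weights, so it does not optimize over a prescribed number of atoms. We do not know whether it can be derandomized with the same exponent. In the plane, a running time $f(\varepsilon)L^{O(1)}$ remains possible.

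## Appendix A Proofs of theoretical results

### A.1 Proof of Proposition 1

Choose $b$ minimizing $\bar r_b$. By (1), $\bar r_b>\varepsilon\,\mathrm{OPT}\ge\varepsilon M_0/2$. Put
$$
S=\sum_n\frac{\pi_n}{\bar r_n},\qquad\lambda_n=\frac{\pi_n}{S\bar r_n},\qquad\bar R^2=\sum_n\lambda_n\bar r_n^2=\frac{\mathrm{OPT}}S .
$$
Jensen's inequality gives $S\ge1/\mathrm{OPT}$, so $\bar r_b\le\bar R\le\mathrm{OPT}$. Let $R$ be the power of two in $[\bar R,2\bar R)$. Let $\rho$ be the largest power of two not exceeding $\max(\delta,\bar r_b)$. The triple is admissible, and
$$
\bar r_b\le2\rho,\qquad\rho\le2\,\mathrm{OPT},\qquad\delta^2S\le4\varepsilon\,\mathrm{OPT}.
$$

Glue optimal couplings to obtain $Z\sim\bar\mu$ and $X_n\sim\mu_n$, and let $\bar X=\sum_n\lambda_nX_n$. For any square-integrable $Z'$, the Weiszfeld majorization gives
$$
\begin{aligned}
\mathcal M(\operatorname{law}Z')&\le\sum_n\pi_n\frac{\bar r_n^2+\mathbb E\|Z'-X_n\|^2}{2\bar r_n}\\
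&=\mathrm{OPT}+\frac S2\big(\mathbb E\|Z'-\bar X\|^2-\mathbb E\|Z-\bar X\|^2\big).
\end{aligned}\tag{4}
$$
Taking $Z'=\bar X$ shows that $Z=\bar X$ almost surely.

Draw $n_1,\dots,n_k$ from $\lambda$, independently of each other and of $(X_n)$. Let $\gamma^\star$ be the law of $(X_b,X_{n_1},\dots,X_{n_k})$, and let $Z_m$ be the average of $X_{n_1},\dots,X_{n_m}$. Conditionally on $(X_n)$, the sampled points are independent with mean $Z$. Hence
$$
\mathbb E\|Z_k-Z\|^2=\frac{\bar R^2}k\le\delta^2,\qquad
\mathbb E\|Z_k-Z_m\|^2\le\frac{\bar R^2}m,\qquad
\mathbb E\|Z_k-X_b\|^2\le\bar r_b^2+\delta^2\le5\rho^2 .
$$
The sum in (2) has at most $2J$ terms, each of mean at most $\rho^2$. Thus $\mathbb Ea\le2(7+2J)\rho^2\le B$, so $\gamma^\star\in\mathcal G$.

Inequality (4) with $Z'=Z_k$ gives $\mathcal M(\nu_{\gamma^\star})\le(1+\varepsilon/2)\mathrm{OPT}$. Finally, $W_2(\nu_{\gamma^\star},\bar\mu)\le\delta$ and $\rho\le\max(\delta,\bar r_n)$ give the last assertion. ∎

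### A.2 Proof of Lemma 2

(i) On an inner cell of level $t$, we have $\|z_k-y\|^2\le t$. On an outer cell with $m<k$, the point $z_m$ is constant and $\|z_k-z_m\|^2\le m_0a/m=t$. Outer cells with $m=k$ are singletons. So two values of $z_k$ on one cell have squared distance at most $4t$.

Couple $\gamma$ and $\gamma'$ from the bottom level upward, each time matching as much remaining mass as possible within cells. Matches at the bottom cost nothing, and no mass remains after the top level. After level $t$, the unmatched mass is $\frac12\sum_{A\in\mathcal C_t}|\gamma(A)-\gamma'(A)|$. The part of it matched at level $2t$ costs at most $8t$ per unit. Summing over $t$ proves (i).

(ii) Set $\gamma(A)=\sigma(A)$ at the top level. Going down, split the mass of each cell among its children while keeping $0\le\gamma(A)\le(\sigma(A))_+$. This is possible because the positive part is subadditive. Both measures have total mass one, so at every level
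$$
\sum_A|\gamma(A)-\sigma(A)|=2\sum_A(\gamma(A)-\sigma(A))_+\le2\sum_A(\sigma(A))_- .
$$

(iii) For $\gamma\in\mathcal G$,
$$
\sum_tt\sum_{A\text{ outer}}\gamma(A)=\sum_\omega\gamma(\omega)\sum_{t<a(\omega)}t\le B. \tag{5}
$$
The two allocations have the same $y$-marginal, so the inner cells contribute no more to $\|\gamma-\gamma'\|_T$ than the outer cells. Factor $|x-x'|=|\sqrt x-\sqrt{x'}|(\sqrt x+\sqrt{x'})$. By Cauchy–Schwarz and (5), the outer cells contribute at most $\sqrt{4B}\,H(\gamma,\gamma')$. ∎

### A.3 Proof of Lemma 3

Every bracket in $\Phi$ is nonnegative. For an inner cell, $\gamma(A)\le p_t(A)$, so the bracket is at most $p_t(A)-\gamma(A)$. By (5), these terms contribute at most $B$.

For an outer cell, $\gamma(A)\le B/a$, so the bracket is at most
$$
\gamma(A)(\log\Theta+2m\log P)+p_t(A).
$$
For given $t$ and $a$ there are at most $P^{m+1}$ outer cells, and $a$ takes at most $\Theta$ values. The terms $p_t(A)$ therefore contribute at most $B$. Separating the cases $a/t\le k$ and $a/t>k$ gives
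$$
\sum_{t<a}t\min(k,m_0a/t)\le(2J+1)m_0a .
$$
Consequently
$$
\Phi\le2B+B\log\Theta+2(2J+1)m_0B\log P .
$$
The range bound follows from $m_0B=18JR^2$ and $\Theta\le L^{O(1)}+O(J)$.

The second derivative of $\varphi(x)=x\log x$ is $1/x$. Thus
$$
\frac{\varphi(x)+\varphi(x')}2-\varphi\Big(\frac{x+x'}2\Big)\ge\frac{(x-x')^2}{8\max(x,x')}\ge\frac{(\sqrt x-\sqrt{x'})^2}8 .
$$
Sum over cells with weights $t$, and use $\Phi((\gamma_K+\gamma')/2)\ge\Phi(\gamma_K)$. ∎

### A.4 Proof of Proposition 4

We extrapolate from $\gamma$ through $\gamma'$ and return by repeated halving, as in the classical continuity estimate for the Zygmund class.

Write $h=h_1$, $\sigma=\gamma'-\gamma$, $r=r_n(\gamma)$ and $s=\max(r,\rho)$. Let $U$ be the power of two with $\rho/2<Uh\le\rho$, and let $u$ run over $1,2,4,\dots,U$. For $x,x'\ge0$,
$$
x+u(x'-x)+u(u-1)(\sqrt x-\sqrt{x'})^2=\big((1-u)\sqrt x+u\sqrt{x'}\big)^2\ge0 .
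$$
This bounds the negative part of $\gamma+u\sigma$ on each cell. Lemma 2(ii) then gives allocations $\gamma_u$, with $\gamma_1=\gamma'$, such that
$$
\|\gamma_u-\gamma-u\sigma\|_T\le2u^2h^2. \tag{6}
$$
They need not lie in $\mathcal G$. Put $q_u=r_n(\gamma_u)$. By (6) and Lemma 2(iii),
$$
\|\gamma_u-\gamma\|_T\le4\rho\sqrt B+2\rho^2\le2B.
$$
Lemma 2(i) gives
$$
q_u\le r+12\sqrt J\rho\le13\sqrt J\,s. \tag{7}
$$

For $u<U$, (6) implies $\|\gamma_u-\frac12(\gamma+\gamma_{2u})\|_T\le6u^2h^2$. By Lemma 2(i) and convexity of $r_n^2$,
$$
q_u\le\sqrt{(r^2+q_{2u}^2)/2}+5uh .
$$
For nonnegative numbers, $x\le y+z$ implies $x^2\le y^2+2xz$. Together with (7), this yields
$$
\frac{q_u^2-r^2}u\le\frac{q_{2u}^2-r^2}{2u}+130\sqrt J\,sh .
$$
At the last scale, (7) gives
$$
\frac{q_U^2-r^2}U\le12\sqrt J\rho\cdot14\sqrt J s\cdot\frac{2h}\rho=336Jsh .
$$
Since $\rho/\delta\le2^J$, we have $\log_2U\le\log_2(10^42^JJ^{3/2})\le17J$. Summing over $u$,
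$$
q_1^2-r^2\le(130\cdot17+336)J^{3/2}sh<\delta s .\qquad∎
$$

### A.5 Proof of Proposition 5

Fix $n$. Write $r=r_n(\gamma)$, $r^\star=r_n(\gamma^\star)$, $s=s_n$ and $e=e_n=r^\star-r$. By (3),
$$
\ell_n(\gamma^\star)\le e-\frac{e(s-r)}s+\frac{e^2}{2s}.
$$
If $e\ge0$, the middle term is nonpositive. If $e<0$, then $\rho\le r^\star+\delta<r+\delta$, so $s-r\le2\delta$. In both cases,
$$
\ell_n(\gamma^\star)\le e+\frac{e^2+4\delta|e|}{2s}. \tag{8}
$$
By (2), both $\nu_\gamma$ and $\nu_{\gamma^\star}$ lie within $\sqrt B$ of $\mu_b$, so $|e|\le2\sqrt B$. Also $s\ge\rho\ge\delta$ and $\sqrt B\ge4\rho$. Hence, for every $n$,
$$
\ell_n(\gamma^\star)\le e_n+3B/\rho=e_n+54J\rho. \tag{9}
$$

Now suppose that $\gamma^\star$ satisfies neither $(\mathrm N_n)$ nor $(\mathrm F_n)$. Then $e>-2\delta$. Indeed, if $r<\rho$, this follows from $r^\star\ge\rho-\delta$. If $r\ge\rho$, it follows from $r^2-(r^\star)^2<\delta s\le2\delta r$.

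If $e\ge\delta$, then $\ell_n(\gamma^\star)<\delta\le e$. Otherwise $|e|\le2\delta$ and $\bar r_n\le r^\star+\delta\le r+2\delta\le3s$, and we apply (8). In either case,
$$
\ell_n(\gamma^\star)\le e_n+18\delta^2/\bar r_n. \tag{10}
$$

If both alternatives of the proposition failed, then (9), (10) and Proposition 1 would give
$$
\mathcal M(\nu_\gamma)-\mathcal M(\nu_{\gamma^\star})=-\sum_n\pi_ne_n
\le2\xi+18\delta^2\sum_n\frac{\pi_n}{\bar r_n}+54\varepsilon\rho\le184\,\varepsilon\,\mathrm{OPT}.
$$
This contradicts the assumption on $\gamma$. ∎

### A.6 Proof of Theorem 6

It suffices to obtain a factor $1+O(\varepsilon)$ when $\varepsilon=4^{-J}$. We include all inputs among the candidates, so we may assume $M_0>(1+\varepsilon)\mathrm{OPT}$.

*Number of cuts.* Let $\gamma'\in\mathcal G$ satisfy a cut formed at $\gamma$.

- For $(\mathrm F_n)$, inequality (3) and Proposition 4 give $H(\gamma,\gamma')>h_1$.
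- For $(\mathrm N_n)$, we have $s_n\ge\max(r_n(\gamma'),\rho)$. Proposition 4 with the two allocations exchanged gives $H(\gamma,\gamma')>h_1$.
- For $(\mathrm W)$, the definition of $\ell_n$ gives $\|\gamma'-\gamma\|_T\ge\xi^2$. Lemma 2(iii) then gives $H(\gamma,\gamma')\ge h_2$.

Suppose the cut leaves $K$ nonempty. By the triangle inequality and Lemma 3, it raises $\min_K\Phi$ by at least $h_1^2/16$ if it is individual, and by at least $h_2^2/16$ otherwise. While $K$ stays nonempty, the numbers of individual cuts and of cuts $(\mathrm W)$ are therefore bounded, respectively, by integers
$$
T_1=O(kJ^5\log L),\qquad T_2=O(k^5J^3\log L).
$$

*Success probability.* Use the triple of Proposition 1. Call an iterate good if $\mathcal M(\nu_\gamma)\le(1+200\varepsilon)\mathrm{OPT}$. Put $p_1=\varepsilon^5/(2J)$ and $p_2=1-\varepsilon^4$. Consider a state with $\gamma^\star\in K$, reached after $i_1$ individual cuts and $i_2$ cuts $(\mathrm W)$. We claim that a good iterate is then recorded with probability at least $p_1^{T_1-i_1}p_2^{T_2-i_2}$.

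This is clear if the current iterate is good. Otherwise Proposition 5 applies. Either an individual cut retaining $\gamma^\star$ is chosen with probability at least $p_1$, or $(\mathrm W)$ retains $\gamma^\star$ and is chosen with probability $p_2$. Such a cut leaves $K$ nonempty, so its counter was below its bound. The claim follows by downward induction on $i_1+i_2$.

One run thus succeeds with probability at least
$$
p_1^{T_1}p_2^{T_2}=\exp\big(-O(JT_1+\varepsilon^4T_2)\big)=L^{-O(kJ^6)} .
$$
Perform $L^{O(kJ^6)}$ independent runs for each admissible triple. Evaluate all candidates to relative accuracy $\varepsilon$ and keep the best.

*Bit complexity.* We have $|\Omega|\le P^{k+1}$. Each $K$ is the projection of an explicit rational polytope, with transport variables added for the cuts $(\mathrm N_n)$. The function $\Phi$ is continuous and convex, and it can be evaluated to any precision in polynomial time. The ellipsoid method therefore minimizes it on $K$ to error $2^{-q}$ in time polynomial in $q$ and the description of $K$ (Grötschel et al., 1988). By Lemma 3, the resulting point is close to $\gamma_K$ in $H$.

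Round its entries down to a dyadic grid fixed at the start of the run. For each $y$, put the removed mass on an element with that $y$ and the smallest $a(\omega)$. The result stays in $\mathcal G$. Since $H^2\le\|\cdot\|_T$, a grid with $L^{O(k)}$ bits meets the tolerance of step 2. The cuts are computed from this rounded point, so their bit lengths do not grow during the run. One run takes time $L^{O(k)}$.

*Support size.* Glue optimal plans from the selected measure to all inputs, using the northwest corner rule at each of its atoms. This gives a law of $(Z,X_1,\dots,X_N)$ with at most $P$ support points per atom. Fixing the laws of the $X_n$ and the values $\mathbb E\|Z-X_n\|^2$ imposes $P+N\le2P$ linear equations on its weights. A basic nonnegative solution has at most $2P$ positive weights. Its $Z$-marginal is no farther from any input than the selected measure. ∎

### A.7 Proof of Theorem 7

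We reduce from maximum cut in a simple graph, which is NP-hard (Garey et al., 1976). Let the vertices be $1,\dots,G$ with $G\ge3$, and let $E\neq\emptyset$ be the edge set.

*Construction.* Let $[u]_g$ be the measure with mass $1/(2G)$ at each of the two points $(6g,0)\pm u$. We call these points part of gadget $g$. Define
$$
\alpha=\sum_g[(2,0)]_g,\qquad\alpha'=\sum_g[(0,2)]_g .
$$
For each ordered pair $(g,g')$ of adjacent vertices, define
$$
\kappa_{gg'}=[(1,1)]_g+[(1,-1)]_{g'}+\sum_{i\ne g,g'}[0]_i .
$$
Put $w=(0,2)$. Let $F_0(\mu)$ be the average distance from $\mu$ to the four translates $\alpha\pm w$ and $\alpha'\pm w$. Let $F_1(\mu)$ be the average distance to the $\kappa_{gg'}$.

Set $\tau=1/(1000G^4)$. Take each $\kappa_{gg'}$ once and each translate $500|E|G^4$ times. This is a uniform instance with $\Lambda=2G$ and $(1+\tau)\mathcal M=F_0+\tau F_1$.

*Intended solutions.* For $p\in[0,1]^G$, let
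$$
\nu_p=\sum_g\big(p_g[(1,1)]_g+(1-p_g)[(1,-1)]_g\big).
$$
This measure has the same mean as $\alpha$ and $\alpha'$, and is within $\sqrt2$ of both. Hence $F_0(\nu_p)\le\sqrt6$. There is a coupling with $\kappa_{gg'}$ that sends every atom of $\nu_p$ to a nearest atom, so
$$
W_2^2(\nu_p,\kappa_{gg'})=2-4(p_g-p_{g'})/G .
$$
Thus $F_1(\nu_p)$ is concave in $p$ and is minimized on $\{0,1\}^G$. Its minimum is
$$
F_1^\star=\sqrt2-\Gamma\,\frac{\operatorname{maxcut}}{|E|},\qquad
\Gamma=\sqrt2-\frac{\sqrt{2-4/G}+\sqrt{2+4/G}}2\ge\frac1{\sqrt2\,G^2}.
$$

*Arbitrary solutions.* Let $Z\sim\mu$ be coupled optimally to $X\sim\alpha$ and to $Y\sim\alpha'$. These couplings remain optimal after translating $X$ or $Y$. Put
$$
U=\frac{Y-X}2,\qquad V=Z-\frac{X+Y}2,\qquad u=\|U\|_{L^2},\qquad v=\|V\|_{L^2},\qquad\Delta=4u^2-8 .
$$
The squared distance $\|X-Y\|^2$ equals $8$ within a gadget and is at least $20$ between gadgets. So $\Delta\ge0$, and pairs from different gadgets contribute at most $5\Delta/3$ to $\mathbb E\|X-Y\|^2$.

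The two marginals of these pairs have equal mass in each gadget, so they can be recoupled within gadgets. This moves each affected midpoint by at most $\|X-Y\|$, and the new midpoint law is some $\nu_p$. Since $F_1$ is 1-Lipschitz,
$$
F_1(\mu)\ge F_1^\star-v-2\sqrt\Delta. \tag{11}
$$

Next, $F_0(\mu)$ is the average of the four norms $\|V\pm U\pm w\|_{L^2}$. Since $\mathbb EU=0$, the vectors $U$ and $w$ are orthogonal in $L^2$. Let $v_\pm$ be the distance from $V$ to the line spanned by $U\pm w$. Pair opposite vertices and apply the triangle inequality to the parallel and perpendicular components. This gives
$$
F_0(\mu)\ge\frac12\sum_\pm\sqrt{u^2+4+v_\pm^2}\ge\sqrt{6+\frac\Delta4+\frac{v_+^2+v_-^2}4}.
$$
Moreover,
$$
v_+^2+v_-^2=2v^2-2\,\frac{\langle V,U\rangle^2+\langle V,w\rangle^2}{u^2+4}\ge2v^2\,\frac{\min(u^2,4)}{u^2+4}.
$$
If $u\le4$, the last expression is at least $2v^2/5$. If $u>4$, then $\Delta>56$. In that case, average the bounds $F_0^2\ge6+\Delta/4$ and $F_0^2\ge v^2$ with weights $9/10$ and $1/10$. In both cases,
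$$
F_0(\mu)^2\ge6+t^2,\qquad t:=\sqrt{(v^2+\Delta)/10} .
$$
By (11) and Cauchy–Schwarz,
$$
F_0(\mu)+\tau F_1(\mu)-\tau F_1^\star\ge\sqrt{6+t^2}-\sqrt{50}\,\tau t\ge\sqrt{6(1-50\tau^2)}\ge\sqrt6-123\tau^2 .
$$

*Conclusion.* We have shown that $(1+\tau)\mathrm{OPT}$ is within $123\tau^2<\tau G^{-4}/8$ of $\sqrt6+\tau F_1^\star$. Changing the maximum cut by one changes the latter by at least $\tau G^{-4}$. Since $\mathrm{OPT}=O(1)$, relative accuracy $c\Lambda^{-8}$ determines the maximum cut. ∎

### A.8 Proof of Proposition 8

Repeating all indices $n$ equally often leaves $F^\star$ unchanged. We may therefore assume $N\ge1024$ and $6\sqrt G\,N^{-1/4}\le\zeta$. We work with measures of total mass $\Lambda$, and normalizing them divides distances by $\sqrt\Lambda$.

*Construction.* Group $g$ consists of the following sets, called *wires*, translated by $(0,0,6g)$:

- For each $j$, the option wire $O_{gj}$ is $[4,4N]\times\{4j\}\times\{0\}$.
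- For each $n$, the test wire $T_{gn}$ is $\{4n\}\times[4,4Q]\times\{17/16\}$, together with the segments $\{(4n,4j)\}\times[1,17/16]$ for which $\beta_{ngj}=0$.

Then $\operatorname{dist}(O_{gj},T_{gn})^2=1+\theta\beta_{ngj}$. All other pairs of distinct wires are at distance at least $4$.

For a multiple $M$ of $16$, let $\mu_0$ place unit mass at each point of $M^{-1}\mathbb Z^3$ that lies on a wire. Input $\mu_n$ is $\mu_0$ plus one unit at a grid point of $T_{gn}$ for each $g$.

*Upper bound.* Given $j_1,\dots,j_G$, add to $\mu_0$ one unit at a grid point of each $O_{gj_g}$. To transport this measure to $\mu_n$, join the two extra atoms of each group by a simple path of grid points, with one shortest jump from $O_{gj_g}$ to $T_{gn}$. Move one unit along every step of the path. The squared cost is at most
$$
\sum_g(1+\theta\beta_{ngj_g})+G(4N+4Q+1)/M .
$$
A polynomially large $M$ therefore gives an objective of at most $F^\star+\zeta$.

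*Lower bound.* Let $\mu$ be any measure of mass $\Lambda$. Since $F^\star\le\sqrt{2G}$, we may assume that its average distance to the inputs is at most $\sqrt{2G}$. Let $\Pi$ be a Borel nearest-point map onto the union of the wires. Then $\int\|z-\Pi z\|^2d\mu\le2G$.

Obtain $\mu^{(n)}$ from $\mu$ by applying $\Pi$ only in the slab $|z_1-4n|<2$. The slabs are disjoint, so
$$
\sum_nW_2^2(\mu,\mu^{(n)})\le2G. \tag{12}
$$
Define the excess of a wire $K$ by $e(K)=\mu(\Pi^{-1}K)-\mu_0(K)$. Let $e_g$ be the total excess of group $g$, and let $D=\sum_Ke(K)_-$. Then $\sum_ge_g=G$ and $\sum_Ke(K)_+=G+D$.

Fix $n$. Put $w_n(O_{gj})=1+\theta\beta_{ngj}$, and put $w_n(K)=1+\theta$ for every test wire. For $K$ in group $g$, define
$$
u(K)=\mathbf 1\{e_g>1\}+
\begin{cases}
0,&K=T_{gn},\\
w_n(K),&K\ne T_{gn},\ e(K)>0,\\
15/16,&K\ne T_{gn},\ e(K)\le0 .
\end{cases}
$$
Let $z$ lie on a wire or outside slab $n$. Suppose $\Pi z\in K$ and $y\in K'$. We claim that $u(K)-u(K')\le\|z-y\|^2$. We may assume $K\ne K'$. Note that $\|z-y\|\ge\operatorname{dist}(K,K')/2$ and $0\le u<4$.

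- If the wires belong to different groups, then $\|z-y\|^2\ge4$.
- If both are in group $g$ and $K'\ne T_{gn}$, then $u(K)-u(K')\le\theta+1/16<1/4\le\|z-y\|^2$.
- If both are in group $g$ and $K'=T_{gn}$, there are two possibilities. Either $z$ is outside the slab and $\|z-y\|^2\ge4$, or $z\in K$ and $u(K)-u(K')\le\operatorname{dist}(K,K')^2\le\|z-y\|^2$.

This proves the claim. Writing $d_n=\sum_ge(T_{gn})_+$, weak duality gives
$$
\begin{aligned}
W_2^2(\mu^{(n)},\mu_n)&\ge\sum_Ku(K)e(K)-\sum_gu(T_{gn})\\
&\ge G+\frac D{16}+\sum_K(w_n(K)-1)e(K)_++\sum_g(e_g-1)_+-2d_n .
\end{aligned}
$$
For each $g$, choose a probability vector $p_g$ on the wires of that group, independent of $n$, such that
$$
\sum_K\big(p_g(K)-e(K)_+\big)_+\le(1-e_g)_+ .
$$
To do so, take $p_g\le e_+$ if the positive excess of the group is at least one, and $p_g\ge e_+$ otherwise. Put $c_n=\sum_{g,K}p_g(K)w_n(K)$, so that $c_n\le2G$. Since $\sum_g(1-e_g)_+=\sum_g(e_g-1)_+$ and $0\le w_n-1\le1$, we obtain
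$$
W_2^2(\mu^{(n)},\mu_n)\ge c_n+D/16-2d_n .
$$

We have $\sum_nd_n\le G+D$. Together with (12), this shows that all but $2\sqrt N$ indices satisfy both
$$
d_n\le(G+D)/\sqrt N\qquad\text{and}\qquad W_2^2(\mu,\mu^{(n)})\le2G/\sqrt N.
$$
As $\sqrt N\ge32$, these indices satisfy $W_2(\mu,\mu_n)\ge\sqrt{c_n}-2\sqrt{2G}\,N^{-1/4}$. Therefore
$$
\frac1N\sum_nW_2(\mu,\mu_n)\ge\frac1N\sum_n\sqrt{c_n}-6\sqrt G\,N^{-1/4}.
$$
The average on the right is concave in $(p_g)$, so it is minimized when each $p_g$ selects a single wire. A test wire is never better than an option wire. The average is thus at least $F^\star$. ∎

### A.9 Proof of Theorem 9

Consider a system of $m$ constraints of arity at most three over an alphabet $\Sigma$. It is promised either to be satisfiable or to have at least $\eta m$ constraints violated by every assignment, where $\eta>0$ is fixed. Let $G\le m$ be sufficiently large in terms of $\eta$. We construct, in time polynomial in $m$ and $|\Sigma|^{m/G}$, a median instance whose $(1+c_\eta/G)$-approximation distinguishes the two cases.

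*Equality edges.* We use the standard expander replacement (Papadimitriou and Yannakakis, 1991). For each variable, join the constraints containing it by a graph of bounded degree and constant edge expansion. A *selection* chooses a satisfying local assignment for each constraint. An edge is satisfied if its endpoints give its variable the same value.

In the satisfiable case, some selection satisfies all edges. In the other case, every selection disagrees with its plurality assignment in at least $\eta m$ constraints. By expansion, it violates $\Omega(\eta m)$ edges.

Partition the constraints into $G$ groups of size at most $\lceil m/G\rceil$. The *options* of a group are its selections that satisfy all internal edges. If a group has none, reject. Otherwise repeat options so that every group has the same number $Q=|\Sigma|^{O(m/G)}$. The remaining edges form a multigraph on the groups with maximum degree $O(m/G)$. Split it greedily into $\chi=O(m/G)$ matchings.

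*Bits.* Fix a matching and one option for each group. If group $g$ is covered by an edge $e$ of the matching, give it the symbol $(e,x)$, where $x$ is the value that its option assigns to the variable of $e$. Otherwise give it a private symbol. Two groups share a symbol exactly when they are joined by a satisfied edge of the matching.

Take a polynomial-size family of $\{0,1\}$-valued functions on the symbols whose values are unbiased and four-wise independent. One output bit of a random polynomial of degree at most three over a large enough binary field suffices. An index $n$ consists of a matching and a function from this family. Let $\beta_{ngj}$ be the value of the function on the symbol of group $g$ under option $j$.

*The gap.* Fix options $j_1,\dots,j_G$ and a matching with $q$ satisfied edges. Put $Y=\sum_g(\beta_{ngj_g}-\frac12)$. Over the random function, $Y$ is a sum of four-wise independent signs. Of these, $q$ have coefficient $1$ and $G-2q$ have coefficient $1/2$. Hence
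$$
\mathbb EY=\mathbb EY^3=0,\qquad\mathbb EY^2=G/4+q/2,\qquad\mathbb EY^4=O(G^2).
$$
Put $\bar G=G(1+\theta/2)$, and note that $|\theta Y|/\bar G\le\theta/2$. Expand $\sqrt{\bar G+\theta Y}$ and average over the matchings. If $q_{\rm tot}$ edges between groups are satisfied in total, the objective in Proposition 8 equals
$$
\sqrt{\bar G}\,\Big[1-\frac{\theta^2}{8\bar G^2}\Big(\frac G4+\frac{q_{\rm tot}}{2\chi}\Big)+O(G^{-2})\Big].
$$
In the satisfiable case, the largest $q_{\rm tot}$ is the known number of edges between groups. In the other case, it is smaller by $\Omega(\eta m)=\Omega(\eta\chi G)$. So $F^\star$ differs between the two cases by a factor $1+\Omega(\eta/G)$. Proposition 8 with $\zeta=G^{-2}$ transfers this gap to $\mathrm{OPT}$.

*Conclusion.* For (i), start from a gap 3-SAT instance, fix a large constant $G$, and set $\varepsilon=c_\eta/G$. Then $L=2^{O(m/G)}m^{O(1)}$ with absolute implied constants. Given any $c>0$, a running time $f(\varepsilon)L^{o(1/\varepsilon)}$ is $O(2^{cm})$ once $G$ is large enough. This contradicts Gap-ETH.

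For (ii), start from the binary systems of Section 2.3 and take $G=m$. Then $L=(m|\Sigma|)^{O(1)}$ and $\varepsilon=c_\eta/m$. With $C'=C+1$, the stated running time is $f'(m)|\Sigma|^{O(m/\log^{C+1}m)}$ for a computable $f'$. This contradicts the theorem of Bafna et al. ∎
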